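# From Multipliers to Matrix Inequalities: The Cost of Beating Bonferroni under Mean and Covariance Information

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study safe conic approximations of a joint chance constraint with $m$ rows whose coefficients are decision variables. There are at least $m$ primitive uncertainties, only their mean and covariance are known, and the risk level is at most $1/4$. Bonferroni's inequality then loses a factor of at most $m$ in the violation probability. Two remedies are in use: tuning a second-order cone formulation to the instance, as proposed by Chen, Sim, Sun and Teo, and passing to semidefinite constraints.

We prove that every safe formulation with $s$ matrix inequalities of order at most $q$, which depends on the instance only through $p$ bits, loses in the worst case a factor of at least
$$\frac{c\,m}{(q+p/m)\ln^5(2sqm)}.$$
For fixed nominal slacks, sufficiently large polynomial size and $q\ge2$, explicit formulations attain this trade-off up to logarithmic factors. At polynomial size, a constant loss therefore requires nearly $m^2$ bits of tuning or matrix inequalities of order nearly $m$. The lower bound uses no complexity assumption and extends to integer variables. It rests on a dimension-free comparison between sums of independent subexponential vectors and Gaussian vectors.

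## 1 Introduction

Consider the model
$$\begin{aligned}\min\quad& c'x\\ \text{s.t.}\quad& \mathrm P(y_i^0+y_i'\tilde z\le0,\ i=1,\dots,m)\ge1-\epsilon,\\ &(x,y^0,Y)\in X,\end{aligned}\tag{1}$$
where $Y\in\mathbb R^{m\times N}$ has rows $y_i'$ and $X$ is a polyhedron. The chance constraint must hold for every distribution of $\tilde z$ with a given mean and covariance.

The classical treatment gives each row the risk $\epsilon/m$ (see Nemirovski and Shapiro [13]). It yields a second-order cone program (SOCP), but it can overstate the violation probability $m$-fold. Chen, Sim, Sun and Teo [5] scale the rows by multipliers $\alpha_1,\dots,\alpha_m$ and bound the conditional value-at-risk (CVaR) of the largest scaled row. For fixed multipliers their model is still an SOCP, and with suitable multipliers it is never worse than Bonferroni's. Zymler, Kuhn and Rustem [20] showed that the worst-case CVaR is semidefinite representable, and essentially exact once the multipliers are optimized. Their formulation uses large matrix inequalities.

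This leaves open whether the program of [5] can be completed. Could sharper second-order cone bounds, more auxiliary variables or more tuning parameters remove the factor $m$? If not, could small semidefinite blocks combined with moderate tuning do so?

We make three contributions.

1. We replace the scalar multipliers by matrices. A single second-order cone constraint, tuned with $O(mg\log(2g))$ bits in addition to those recording the row scales, loses a factor $O(m/g)$. Matrix inequalities of order $g+1$ achieve the same loss (Theorem 1).
2. We prove that, at polynomial size, no formulation does better by more than logarithmic factors, however it combines the two resources and however its tuning is computed (Theorem 3). In particular, $m$ multipliers of polylogarithmic precision improve the worst-case guarantee of Bonferroni's inequality by at most a polylogarithmic factor.
3. We prove the comparison theorem behind this result (Theorem 2). On a bounded set represented by $s$ blocks of order $q$, a normalized sum of about $q\log^3(sq)$ or more independent, centered, subexponential vectors has expected support function at most $O(\log(sq))$ times the Gaussian one.

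The closest earlier results concern a single convex formulation. Braun et al. [2] showed that some small semidefinite programs have no small linear approximation. Fawzi [7], and then Song and Parrilo [16], studied relaxations of the trace-one positive semidefinite matrices of order $m$. By [16, Theorem 3], a relaxation whose Gaussian width is too large by at most a factor $\varrho$ needs about $\exp(c\min\{(m/\varrho^2)^{1/3},(m/(q\varrho^2))^{1/2}\})$ blocks of order $q$. The case $p=0$ of our bound is an analogue of theirs with worse logarithms, and we claim no advance there.

The usual way to allow $p$ binary choices is to take the convex hull of the $2^p$ resulting sets (Balas [1]; Cevallos, Weltge and Zenklusen [4]). With the bounds above, this stops near $p=m^{1/3}$. For the nuclear norm ball, which underlies our problem, it can never pass $p=O(m)$, because the hull of $5^m$ Euclidean balls approximates that ball within a factor two. Theorem 3 reaches $p$ of order nearly $m^2$. Lower bounds on total semidefinite size [10, 11, 21] do not apply, since our set has a small semidefinite formulation.

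Section 2 defines the approximations and gives the constructions. Section 3 proves the comparison theorem, Section 4 derives the lower bound, and Section 5 concludes.

**Notations** We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the spectral norm and $\|\cdot\|_*$ for the nuclear norm. For a random vector or matrix, $\|f\|_a=(\mathrm E|f|^a)^{1/a}$. For symmetric $A$, $\lambda_-(A)=\max\{0,-\lambda_{\min}(A)\}$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 2 Joint Chance Constraints with Known Covariance

**Assumption M:** The vector $\tilde z\in\mathbb R^N$ has zero mean and identity covariance, $N\ge m\ge2$, and $0<\epsilon\le1/4$.

A positive definite covariance $\Sigma$ reduces to this case on replacing $Y$ by $Y\Sigma^{1/2}$. Let $\Psi(y^0,Y)$ be the supremum, over all such distributions, of the probability that some row is violated.

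**Definition 1** *A set is $(s,q)$-representable if it has the form*
$$\{y:\ \exists w,\ L_j(y,w)\succeq0,\ j=1,\dots,s\},$$
*where each $L_j$ is an affine map into symmetric matrices of order at most $q$.*

The coefficients are arbitrary real numbers. A second-order cone of dimension $n$ needs at most $n$ blocks of order two, so SOCPs correspond to $q=2$.

**Definition 2** *Fix $\Delta\ge1$. An $(s,q,p)$-scheme is a family of at most $2^p$ sets of pairs $(y^0,Y)$, each $(s,q)$-representable. It is safe if $\Psi\le\epsilon$ on every member. It has loss $\kappa\ge1$ if every pair with $y^0\in[-\Delta,-1]^m$ and $\Psi(y^0,Y)\le\epsilon/\kappa$ lies in some member.*

The member may be selected after seeing the instance, with unlimited computation. The $p$ bits may also be binary variables of the model. Every pair must be covered because $X$ in (1) can be a single point. We count bits because one real parameter can encode arbitrarily many of them.

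Bonferroni's approximation has $q=2$, $p=0$ and loss $m$. With the covariance bound of [5] and multipliers stored in $b$ bits each, the approximation of [5] has $q=2$, $s=O(mN)$ and $p=O(mb)$.

### 2.1 Bounding the violation probability

Define
$$\nu(Y)=\min\{\operatorname{tr}H:\ H\succeq y_iy_i',\ i=1,\dots,m\}.$$
Part (a) below is a constant-factor form of the known semidefinite Chebyshev bounds [19, 20].

**Proposition 1** *Suppose Assumption M holds.*

**(a)** $\tfrac12\min\{1,\nu(Y)\}\le\Psi(-\mathbf 1,Y)\le\nu(Y)$.

**(b)** *If $\mathrm P(Y\tilde z\le\mathbf 1)\ge1-\epsilon$ for all admissible distributions with $|\tilde z|\le2\sqrt{N/\epsilon}$, then $\|Y\|_*\le4\sqrt{m\epsilon}$.*

**Proof :** (a) A violation implies $\tilde z'H\tilde z>1$ for every feasible $H$. Markov's inequality gives the upper bound.

By semidefinite duality, $\nu=\sum_i\pi_i$ with $\pi_i=y_i'W_iy_i$, $W_i\succeq0$ and $\sum_iW_i=I$. Assume $\nu>0$. Take $\theta>1$ and $\omega=\min\{1,1/\nu\}/\theta^2$. For each $\pi_i>0$, put mass $\omega\pi_i/2$ at each of the points $\pm\theta W_iy_i/\pi_i$.

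The total mass is below one. Since $W_iy_iy_i'W_i\preceq\pi_iW_i$, the second moment matrix is at most $I$. A symmetric distribution on the remaining mass completes the covariance. Each atom with the plus sign violates a row, so $\Psi\ge\omega\nu/2$. Now let $\theta\downarrow1$.

(b) Choose $O$, with rows $o_i'$, such that $\|O\|_{\rm op}\le1$ and $\langle Y,O\rangle=\|Y\|_*$. Set $\tau_i=y_i'o_i$, $\mathcal I=\{i:\tau_i\ge\sqrt{\epsilon/m}\}$ and $A=\sum_{i\in\mathcal I}\tau_i^2$.

Suppose $A>8\epsilon$, and let $\omega=\min\{1,3/A\}$. For $i\in\mathcal I$, put mass $\omega\tau_i^2/8$ at each of $\pm2o_i/\tau_i$. The total mass is at most $3/4$, and the second moment matrix is $\omega\sum_{\mathcal I}o_io_i'\preceq I$. Complete the covariance by giving the remaining mass to $\Gamma^{1/2}\xi$, where $\xi$ is a vector of independent signs and $0\preceq\Gamma\preceq4I$.

This distribution satisfies $|\tilde z|\le2\sqrt{N/\epsilon}$ and violates a row with probability at least $\omega A/8>\epsilon$, a contradiction. Hence $\sum_i\tau_i\le\sqrt{8m\epsilon}+\sqrt{m\epsilon}$. ■

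### 2.2 From scalar multipliers to matrix multipliers

Split the rows into $\lceil m/g\rceil$ groups $S$ of size at most $g$. For $\alpha>0$, put $\hat Y=\operatorname{diag}(\alpha)Y$ and consider the system
$$\alpha_iy_i^0\le-1,\qquad (M_S)_{ii}\le1,\qquad \begin{pmatrix}M_S&\hat Y_Se_k\\ e_k'\hat Y_S'&t_{Sk}\end{pmatrix}\succeq0,\qquad \sum_{S,k}t_{Sk}\le\epsilon,\tag{2}$$
where $k$ runs over the $N$ columns. If the matrices $M_S\succ0$ are fixed, the last two conditions become the single second-order cone constraint
$$\sum_S|M_S^{-1/2}\hat Y_S|^2\le\epsilon.$$

**Theorem 1** *Suppose Assumption M holds, and let $p_0=m\log_2(1+\log_2\Delta)$. For every $g\in\{1,\dots,m\}$ there are safe schemes with $s=O(mN)$ and*

**(a)** *$q=g+1$, $p=p_0$ and loss $8\lceil m/g\rceil$;*

**(b)** *$q=2$, $p=p_0+mg\log_2(2g+1)$ and loss $16\lceil m/g\rceil$.*

**Proof :** Under (2), the vector $\hat Y_Sz$ lies in the range of $M_S$. Hence $(\hat y_i'z)^2\le z'\hat Y_S'M_S^\dagger\hat Y_Sz$ for $i\in S$, where $\dagger$ denotes the pseudoinverse. The sum of these quadratic forms over $S$ has mean at most $\epsilon$, and it exceeds one whenever a row is violated. So (2) is safe.

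Now take a pair with $y^0\in[-\Delta,-1]^m$ and $\Psi=\Psi(y^0,Y)\le\epsilon$. Let $1/\alpha_i$ be the largest power of two not exceeding $|y_i^0|$. There are at most $2^{p_0}$ such vectors $\alpha$. By Proposition 1(a), there is $H\succeq\hat y_i\hat y_i'$, for all $i$, with $\operatorname{tr}H\le8\Psi$. The matrix $M_S=\hat Y_SH^\dagger\hat Y_S'$ has diagonal at most one, and
$$\begin{pmatrix}M_S&\hat Y_S\\ \hat Y_S'&H\end{pmatrix}\succeq0.$$
Treating the $M_S$ as variables and taking $t_{Sk}=H_{kk}$ proves (a).

For (b), round the entries of $M_S$ to the nearest multiples of $1/g$, obtaining a symmetric $\bar M_S$ with $\|\bar M_S-M_S\|_{\rm op}\le1/2$. Then $(\bar M_S+I)/2$ is positive definite, dominates $M_S/2$ and has diagonal at most one. It satisfies the matrix inequalities in (2) with $t_{Sk}=2H_{kk}$. There are at most $(2g+1)^{mg}$ choices of these matrices, and we include them in the tuning. ■

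## 3 Bounding the Width of a Representable Set

Throughout this section, $G$ is a standard Gaussian vector in $\mathbb R^n$. The vectors $X_1,\dots,X_r\in\mathbb R^n$ are independent, have zero mean, and satisfy
$$\|\langle v,X_l\rangle\|_2\le|v|,\qquad \|\langle v,X_l\rangle\|_a\le a|v|\qquad(v\in\mathbb R^n,\ a\ge2).\tag{3}$$
We put $Z=r^{-1/2}\sum_lX_l$. The coordinates of each $X_l$ may be dependent.

**Theorem 2** *Let $K\subset\mathbb R^n$ be nonempty, bounded and $(s,q)$-representable, and let $\ell\ge\ln(2sq)$. If (3) holds and $r\ge Cq\ell^3$, then*
$$\mathrm E\sup_{y\in K}\langle y,Z\rangle\le C\ell\,\Big\|\sup_{y\in K}|\langle y,G\rangle|\Big\|_2.$$

The dimension $n$ plays no role. The idea is to convert dual solutions for the objective $G$ into dual solutions for the objective $Z$. The conversion is linear, so it preserves the dual equations. The work lies in showing that it almost preserves positive semidefiniteness.

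We use three standard facts. Let $\mathcal N_\rho f(x)=\mathrm Ef(\rho x+\sqrt{1-\rho^2}\,G)$. Functions may take values in any Euclidean space, and their norms refer to Gaussian measure.

- **Hermite expansion.** Let $f_j=\mathrm E\nabla^jf(G)$, with derivatives in the weak sense. Then $\|f\|_2^2=\sum_j|f_j|^2/j!$ and $(\mathcal N_\rho f)_j=\rho^jf_j$. A polynomial of degree at most $d$ satisfies $\|\nabla f\|_2^2\le d\|f\|_2^2$.
- **Hypercontractivity** (Nelson [12]). We have $\|\mathcal N_tf\|_2\le\|f\|_{1+t^2}$. A polynomial of degree at most $d$ satisfies $\|f\|_a\le(a-1)^{d/2}\|f\|_2$ for $a\ge2$.
- **Matrix Chernoff bound** (Tropp [18, Section 5]). If $Q_l$ are independent matrices of order at most $q$, with $0\preceq Q_l\preceq LI$ and $\sum_l\mathrm EQ_l\preceq\mu I$, then
$$\mathrm P\Big(\lambda_{\max}\big(\textstyle\sum_lQ_l\big)\ge u\Big)\le q\exp\big(((e-1)\mu-u)/L\big).$$

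### 3.1 Substituting a sum for a Gaussian

For $0\le t\le1$, let $D_l=(t/\sqrt r)\,\partial_{X_l}$ be the scaled derivative in the direction $X_l$. These operators commute. For a polynomial $f$, define
$$T_tf=\mathrm E_G\Big[\prod_{l=1}^r(1+D_l)f(G)\Big]=\sum_{S\subseteq\{1,\dots,r\}}\Big(\frac t{\sqrt r}\Big)^{|S|}f_{|S|}\big[(X_l)_{l\in S}\big].$$
This is a function of $X_1,\dots,X_r$. Its terms are orthogonal, and $\binom rj r^{-j}\le1/j!$. So (3) gives
$$\|T_tf\|_2\le\|\mathcal N_tf\|_2\le\|f\|_{1+t^2}.\tag{4}$$
Thus $T_t$ extends to all square integrable $f$, and
$$\mathrm E\,T_tf=\mathrm Ef(G),\qquad T_t\langle y,\cdot\rangle=t\langle y,Z\rangle,\qquad T_t\mathcal N_\rho=T_{t\rho}.\tag{5}$$

We first treat squares of polynomials.

**Proposition 2** *Let $F$ be a $q\times q$ matrix polynomial of degree at most $d$. If $k\ge2$, $r\ge qk^3$ and $t^2d\le1/100$, then*
$$\mathrm E\,\lambda_-\big(T_t(F'F)\big)\le(qk)^{3/2}e^{-k/2}\|F\|_2^2.$$

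**Proof :** Put $\mu=1/100$. Let $\mathcal H$ be the space of $\mathbb R^q$-valued polynomials of degree at most $d$, with the Gaussian inner product. For a vector $\sigma$ of independent signs, define $\Phi(\sigma):\mathbb R^q\to\mathcal H$ by
$$\Phi(\sigma)w=\prod_l\big(1+(1+\sigma_l)D_l\big)Fw.$$
Expand it as $\Phi(\sigma)=\sum_J\Phi_J\prod_{l\in J}\sigma_l$.

*Step 1: decoupling.* Write $D_S=\prod_{l\in S}D_l$. The mean of $\prod_{l\in S}(1+\sigma_l)\prod_{l\in S'}(1-\sigma_l)$ is one if $S$ and $S'$ are disjoint, and zero otherwise. By Leibniz's rule,
$$\begin{aligned}w'T_t(F'F)w&=\sum_{S\cap S'=\emptyset}\langle D_SFw,D_{S'}Fw\rangle_{\mathcal H}\\&=\mathrm E_\sigma\langle\Phi(\sigma)w,\Phi(-\sigma)w\rangle_{\mathcal H}=\sum_J(-1)^{|J|}\|\Phi_Jw\|_{\mathcal H}^2.\end{aligned}$$
The coefficient of $\sigma_l$ in $\Phi(\sigma)$ is $D_l\Phi(\sigma)$ evaluated at $\sigma_l=-1$. Therefore
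$$\sum_{J\ni l}\|\Phi_Jw\|_{\mathcal H}^2=2\,\mathrm E_\sigma\big[\mathbf 1_{\{\sigma_l=-1\}}\|D_l\Phi(\sigma)w\|_{\mathcal H}^2\big].$$
Since $(-1)^j\ge1-2j$, we obtain
$$w'T_t(F'F)w\ge\mathrm E_\sigma\Big[\|\Phi(\sigma)w\|_{\mathcal H}^2-4\sum_{l:\sigma_l=-1}\|D_l\Phi(\sigma)w\|_{\mathcal H}^2\Big].$$

Let $\mathcal V$ be the range of $\Phi(\sigma)$, which has dimension at most $q$. Let $Q_l$ be the matrix of the form $f\mapsto\|D_lf\|_{\mathcal H}^2$ in an orthonormal basis of $\mathcal V$. Put $\Lambda=\lambda_{\max}(\sum_{l:\sigma_l=-1}Q_l)$, with $\Lambda=0$ if $\mathcal V=\{0\}$. Then
$$\lambda_-\big(T_t(F'F)\big)\le\mathrm E_\sigma\big[(4\Lambda-1)^+\,|\Phi(\sigma)|^2\big].\tag{6}$$

*Step 2: concentration.* The map $\Phi(\sigma)$ involves only the $X_l$ with $\sigma_l=1$. Condition on these vectors and on $\sigma$. Then $\mathcal V$ is fixed, and the $Q_l$ with $\sigma_l=-1$ are independent. By (3), the gradient bound and Minkowski's inequality,
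$$\mathrm EQ_l\preceq\frac\mu rI,\qquad \|\operatorname{tr}Q_l\|_{a/2}\le\frac{a^2\mu q}r\quad(a\ge2).$$

Take $a=\sqrt{r/(qk)}\ge k$ and $L=1/(10k)$. As $e^2a^2\mu q/r\le L$, Markov's inequality gives $\mathrm P(\operatorname{tr}Q_l>L)\le e^{-a}$. Also $re^{-a}=qka^2e^{-a}\le qk^3e^{-k}$. Applying the matrix Chernoff bound to $Q_l\mathbf 1_{\{\operatorname{tr}Q_l\le L\}}$ yields
$$\mathrm P(\Lambda>1/4)\le qk^3e^{-k}+qe^{-2k}\le2qk^3e^{-k}.$$
The choice $a=4$ gives $\|\Lambda\|_2\le16\mu q$. By Cauchy–Schwarz, the conditional mean of $(4\Lambda-1)^+$ is at most $0.64\sqrt2\,(qk)^{3/2}e^{-k/2}$.

Finally, for fixed $f\in\mathcal H$ we have $\mathrm E\|(1+2D_l)f\|_{\mathcal H}^2\le(1+4\mu/r)\|f\|_{\mathcal H}^2$, because $D_l$ has zero mean. Hence $\mathrm E|\Phi(\sigma)|^2\le e^{4\mu}\|F\|_2^2$. Substitute both estimates into (6), and note that $0.64\sqrt2\,e^{0.04}<1$. ■

### 3.2 From squares to positive semidefinite functions

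Approximating positive semidefinite functions by sums of squares of low degree is the idea of Lee, Raghavendra and Steurer [11]. Noise operators also enter its recent strengthening by Kothari and Lin [10]. The version we need follows by repeatedly subtracting a square, using the next inequality.

**Proposition 3** *For a random matrix $R\succeq0$ with $\mathrm E|R^2|^2<\infty$,*
$$\big|\mathrm ER^2-(\mathrm ER)^2\big|^2\le\tfrac{19}{20}\,\mathrm E|R^2|^2.$$

**Proof :** We first recall the argument of Powers and Størmer [15]. Let $S\succeq0$, and let $v$ be a unit eigenvector of $R-S$ with eigenvalue $\lambda$. Then $|v'(R^2-S^2)v|=|\lambda|\,v'(R+S)v\ge\lambda^2$. Squaring and summing over an eigenbasis gives
$$\operatorname{tr}(R-S)^4\le|R^2-S^2|^2.\tag{7}$$

Normalize $\mathrm E|R^2|^2=1$. Put $M=\mathrm ER^2$, $A=(\mathrm ER)^2$ and $\delta=\mathrm E|R^2-M|^2=1-|M|^2$. Both $A$ and $M-A$ are positive semidefinite, so
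$$|M-A|^2\le|M|^2-|A|^2=1-\delta-|A|^2.$$
This suffices if $\delta\ge1/20$. Otherwise, use (7) with $S=M^{1/2}$ and the triangle inequality in the Schatten 4-norm:
$$|A|^{1/2}=\big(\operatorname{tr}(\mathrm ER)^4\big)^{1/4}\ge(1-\delta)^{1/4}-\delta^{1/4}>\tfrac12.$$
Then $|A|^2>1/16$, which also suffices. ■

**Proposition 4** *Let $k\ge2$ be an integer, $r\ge qk^3$ and $t_0=1/(64ek)$. Every square integrable function $B$ with positive semidefinite values of order at most $q$ satisfies*
$$\mathrm E\,\lambda_-(T_{t_0}B)\le Cq^2e^{-k/4}\|B\|_2.$$

**Proof :** Pad $B$ with zeros to order $q$ and normalize $\|B\|_2=1$. Put
$$t=\frac1{64k},\qquad\rho=e^{-1/(40k)},\qquad d=40k^2,$$
so that $t^2d\le1/100$. Starting from $B_0=B$, define
$$R_i=B_i^{1/2},\qquad B_{i+1}=\mathcal N_\rho B_i-(\mathcal N_\rho R_i)^2.$$
At each point, $B_{i+1}$ is the variance of a random symmetric matrix, so $B_{i+1}\succeq0$. Applying Proposition 3 pointwise and integrating gives $\|B_{i+1}\|_2^2\le\frac{19}{20}\|B_i\|_2^2$. In particular, $\|B_{40k}\|_2\le e^{-k}$. By telescoping and (5),
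$$T_{t_0}B=T_t\,\mathcal N_\rho^{40k}B=\sum_{i=0}^{40k-1}T_{t_i'}\big[(\mathcal N_\rho R_i)^2\big]+T_tB_{40k},\tag{8}$$
where $t_i'=t\rho^{40k-1-i}\le t$.

We have $\|R_i\|_4^2=\|\operatorname{tr}B_i\|_2\le\sqrt q$. Split $\mathcal N_\rho R_i=F_i+E_i$, where $F_i$ is the Hermite part of degree at most $d$. Then $F_i$ is symmetric, $\|F_i\|_2\le q^{1/4}$, and $\|E_i\|_2\le\rho^dq^{1/4}=e^{-k}q^{1/4}$.

Let $a=2(1+t^2)/(1-t^2)$, so that $1/(1+t^2)=1/2+1/a$ and $a\le2+5t^2$. Hypercontractivity gives $\|F_i\|_a\le2q^{1/4}$. Also $\|\mathcal N_\rho R_i\|_a\le\|R_i\|_4\le q^{1/4}$. By Hölder's inequality,
$$\big\|(\mathcal N_\rho R_i)^2-F_i^2\big\|_{1+t^2}=\big\|(\mathcal N_\rho R_i)E_i+E_iF_i\big\|_{1+t^2}\le3\sqrt q\,e^{-k}.$$

The function $\lambda_-$ is subadditive and at most the Frobenius norm. In (8), apply Proposition 2 to each $F_i^2$ and (4) to the remainders:
$$\mathrm E\,\lambda_-(T_{t_0}B)\le40k\big(q^2k^{3/2}e^{-k/2}+3\sqrt q\,e^{-k}\big)+e^{-k}\le Cq^2e^{-k/4}.\qquad■$$

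**Remark :** The terms of higher order in $T_t$ matter. For $B(x)=\binom1x\binom1x'$ with $x\in\mathbb R^{q-1}$, the affine part of $T_tB$ is positive semidefinite only when $t|Z|\le1$. Keeping only that part would cost a factor of about $\sqrt q$.

### 3.3 From dual solutions to widths

**Proof of Theorem 2 :** Let $h(x)=\sup_{y\in K}|\langle y,x\rangle|$. We use the factorization of Gouveia, Parrilo and Thomas [8], with a rescaling in the spirit of Briët, Dadush and Pokutta [3].

Restrict the lifted system to the affine hull of its feasible set. Compress each block to its range at a relative interior point. The resulting system has the same feasible set and is strictly feasible. Add the constant block $L_0=1$.

Fix a finite set $\mathcal Y\subset K$, and let $A_j(y)\succeq0$ be the block values at a chosen lift of $y\in\mathcal Y$. By conic duality, for each $x$ there are $B_j(x)\succeq0$ such that
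$$h(x)-\langle y,x\rangle=\sum_{j=0}^s\operatorname{tr}\big(A_j(y)B_j(x)\big)\qquad(y\in\mathcal Y).\tag{9}$$
We choose the solution of (9) of least norm. It is semialgebraic in $x$, hence measurable.

Compress block $j$ further to the range of $\sum_yA_j(y)$, dropping it if this range is zero. Let $A_j^*$ maximize the determinant over the convex hull of the $A_j(y)$. After a congruence on $A_j$, and the inverse congruence on $B_j$, we may assume $A_j^*=I$.

First-order optimality gives $\operatorname{tr}A_j(y)\le q$ for all $y\in\mathcal Y$. Averaging (9) with the weights that define $A_j^*$ gives $|B_j(x)|\le\operatorname{tr}B_j(x)\le2h(x)$.

Choose an integer $k=O(\ell)$ for which the factor $Cq^2e^{-k/4}$ in Proposition 4 is at most $1/(q(s+1))$. Apply $T_{t_0}$ to (9). Almost surely, for every $y\in\mathcal Y$,
$$t_0\langle y,Z\rangle\le T_{t_0}h+q\sum_j\lambda_-(T_{t_0}B_j).$$
Take the maximum over $y$ and then expectations. By (5) and Proposition 4,
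$$t_0\,\mathrm E\max_{y\in\mathcal Y}\langle y,Z\rangle\le\mathrm Eh(G)+2\|h\|_2\le3\|h\|_2.$$
Finally, let $\mathcal Y$ increase to a countable dense subset of $K$. ■

## 4 The Limits of Tuning

We test a scheme on constraints driven by $r$ common factors. Let $U,V$ be independent standard Gaussian $m\times r$ matrices with columns $u_l,v_l$, and put
$$Z=\frac{UV'}{\sqrt r}=\frac1{\sqrt r}\sum_{l=1}^ru_lv_l'.$$
The summands $u_lv_l'$ satisfy (3) by hypercontractivity. Comparing such products with a full Gaussian matrix is a classical device for the Schatten classes (Pisier [14]), and it is also used in [7, 16].

Let $\Omega$ be the event that $\|U\|_{\rm op},\|V\|_{\rm op}\le3\sqrt m$ and every row of $U$ has norm at most $2\sqrt r$. We use the bound $\mathrm P(\|U\|_{\rm op}>\sqrt m+\sqrt r+u)\le e^{-u^2/2}$ from [6]. Together with Gaussian concentration for the rows, it gives
$$\mathrm P(\Omega)\ge1-2e^{-m/2}-me^{-r/2}\qquad(r\le m).\tag{10}$$
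From now on, $\ell=\ln(2sqm)$.

### 4.1 Optimizing over the tuning

A representable set that captures even an exponentially small fraction of these matrices must also contain a matrix of large nuclear norm.

**Proposition 5** *Let $C_0$ be a sufficiently large absolute constant, and let $C_0(q\ell^3+p/m)\le r\le m$. Suppose $K\subset\mathbb R^{m\times m}$ is $(s,q)$-representable and $\|W\|_*\le\vartheta$ for all $W\in K$. If $\mathrm P(\Omega\cap\{Z\in K\})\ge2^{-p-2}$, then $\vartheta\ge cm^{3/2}/\ell$.*

**Proof :** Let $\mathcal E=\Omega\cap\{Z\in K\}$. By Talagrand's transportation inequality [17], a standard Gaussian vector can be coupled with its law conditioned on $\mathcal E$ at mean squared distance at most $2\ln(1/\mathrm P(\mathcal E))$. So there is a random pair $(U_0,V_0)\in\mathcal E$ such that
$$D^2=|U-U_0|^2+|V-V_0|^2\quad\text{satisfies}\quad\mathrm ED^2\le2(p+2).$$
Put $Z_0=U_0V_0'/\sqrt r\in K$. Since $\sqrt r(Z-Z_0)=(U-U_0)V'+U_0(V-V_0)'$,
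$$|Z-Z_0|\le D\sqrt{(\|V\|_{\rm op}^2+9m)/r}.$$
We have $\mathrm E|Z|^2=m^2$, $\mathrm E|Z|^4\le Cm^4$ and $\mathrm E\|V\|_{\rm op}^4\le Cm^2$. Hölder's inequality therefore gives
$$\mathrm E\sup_{W\in K}\langle W,Z\rangle\ge\mathrm E\langle Z_0,Z\rangle\ge m^2-Cm^{3/2}\sqrt{\frac{p+2}r}\ge\frac{m^2}2,$$
where the last step uses $r\ge C_0(p+2)/m$.

For a standard Gaussian $m\times m$ matrix $G$, we have $\sup_{W\in K}|\langle W,G\rangle|\le\vartheta\|G\|_{\rm op}$ and $\mathrm E\|G\|_{\rm op}^2\le9m$. Theorem 2 now yields $m^2/2\le C\ell\vartheta\sqrt m$. ■

**Theorem 3** *Under Assumption M, the loss of every safe $(s,q,p)$-scheme satisfies*
$$\kappa\ \ge\ \frac{c\,m}{\ell^2\,(q\ell^3+p/m)}\ \ge\ \frac{c\,m}{\ell^5\,(q+p/m)},\qquad\ell=\ln(2sqm).\tag{11}$$
*This holds even for $\Delta=1$, and even if safety is required only for distributions with $|\tilde z|\le2\sqrt{N/\epsilon}$.*

**Proof :** Let $r=\lceil C_0(q\ell^3+p/m)\rceil$. If $r>m$, then (11) follows from $\kappa\ge1$. Otherwise, (10) gives $\mathrm P(\Omega)\ge1/2$.

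On $\Omega$, each row $z_i'$ of $Z$ satisfies $z_iz_i'\preceq4VV'$. Hence $\nu(Z)\le4|V|^2\le36mr$. Put $\beta^2=\epsilon/(36\kappa mr)$, and pad $\beta Z$ with $N-m$ zero columns. By Proposition 1(a),
$$\Psi(-\mathbf 1,[\beta Z,0])\le\epsilon/\kappa\quad\text{on }\Omega.$$
The scheme must cover all these pairs. So it has a member $\mathcal C$ for which the $(s,q)$-representable set
$$K=\{W:\ (-\mathbf 1,[\beta W,0])\in\mathcal C\}$$
satisfies $\mathrm P(\Omega\cap\{Z\in K\})\ge2^{-p-1}$.

By safety and Proposition 1(b), every $W\in K$ has nuclear norm at most
$$\vartheta=4\sqrt{m\epsilon}/\beta=24m\sqrt{\kappa r}.$$
Proposition 5 gives $\kappa r\ge cm/\ell^2$, which is (11). ■

**Corollary 1** *Suppose Assumption M holds, $CmN\le s\le m^{O(1)}$, $2\le q\le m^{O(1)}$ and $p\ge2p_0$, where $p_0=0$ when $\Delta=1$. Up to factors polynomial in $\log m$, the least loss of a safe $(s,q,p)$-scheme is*
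$$\max\Big\{1,\ \frac m{q+p/m}\Big\}.$$

**Proof :** The lower bound is Theorem 3. For the upper bound, use Theorem 1(a) with $g=\min\{m,q-1\}$. If the value $g=\min\{m,\lfloor p/(2m\log_2(2m+1))\rfloor\}$ is larger, use Theorem 1(b) with it instead. ■

**Remark :** The approximation of [5] is built from an upper bound on $\mathrm E((\cdot)^+)$. Under Assumption M, with $N$ polynomial in $m$ and multipliers of polylogarithmic precision, no choice of that bound with a polynomial-size second-order cone representation can reduce the loss below $m/\log^{O(1)}m$.

**Remark :** On $\Omega$ we also have $\|Z\|_*\le|U||V|/\sqrt r\le9m\sqrt r$. Suppose a union of $2^p$ $(s,q)$-representable sets contains the unit ball of the nuclear norm on $\mathbb R^{m\times m}$ and lies in $\varrho$ times that ball. The same proof shows that (11) holds with $\varrho^2$ in place of $\kappa$.

### 4.2 General integer variables

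Unbounded integer variables select among infinitely many convex sets, but they do not escape the bound. The slicing argument below is adapted from [4].

**Corollary 2** *Under Assumption M, suppose a system of $s$ matrix inequalities of order at most $q$, with $b$ integer and any number of continuous auxiliary variables, defines a safe approximation with loss $\kappa$. Then (11) holds with $p=Cb\ln(b+2)$.*

**Proof :** We may assume $b\le m^2$. Pass to the variable $W$ as in Theorem 3, so that $\|W\|_*\le\vartheta$ at all mixed-integer feasible points. After removing redundant continuous variables, at most $m^2+sq^2+b$ variables remain. Bound them by a box so large that, with probability at least $1/4$, the event $\Omega$ holds and $Z$ is still feasible. This increases $\ell$ by at most a constant factor, which we allow for in choosing $r$. Let $\mathcal D$ be the compact continuous relaxation.

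Suppose the maximum of $\|W\|_*$ over $\mathcal D$, attained at $\bar x$, exceeds $2\vartheta$. Then $\|W\|_*>\vartheta$ throughout $(3\bar x+\mathcal D)/4\subseteq\mathcal D$. This set therefore has no mixed-integer point.

By the flatness theorem [9], a compact convex subset of $\mathbb R^b$ without integer points has width at most $Cb^2$ in some primitive integer direction. So the mixed-integer points of $\mathcal D$ lie in at most $4Cb^2+1$ slices. Each slice has $b-1$ integer variables after a unimodular change of coordinates.

Repeat this within each slice. We obtain at most $(4Cb^2+1)^b$ representable sets that cover all feasible $W$, with $\|W\|_*\le2\vartheta$ on each. One of them satisfies the probability hypothesis of Proposition 5, and the proof ends as in Theorem 3. ■

## 5 Conclusion

Under mean and covariance information, the best worst-case guarantee of a polynomial-size conic approximation is governed by $q+p/m$. One additional unit of block order is worth about $m$ bits of tuning, and the two resources add. The matrix multipliers of Section 2.2 are optimal up to logarithmic factors throughout this range.

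These are worst-case statements about formulations in which $Y$ is a decision variable. They are consistent with the improvements observed in [5]. They do not cover independent uncertainties or models in which $Y$ is fixed. We have also not determined the correct power of $\log s$, and (11) is informative only for sizes up to about $\exp(m^{1/5})$.
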